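\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}

\title{Universal Information-theoretic Limits for Testing Structures\\ in Weighted Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp limits for testing structure in a weighted network are usually derived one hypothesis at a time. For two symmetric communities, Yuan and Shang found the limit and the loss caused by dichotomizing the weights. We treat all hypotheses at once. The weights on $n$ nodes are conditionally independent draws from a smooth finite-dimensional family, the edge parameters lie within $O(n^{-1/2})$ of a common value, and the two hypotheses are arbitrary sets of distributions for these parameters. (a) One family can consistently test everything that another can if and only if its Fisher information matrix is at least as large. This gives the exact cost of dichotomizing for every such problem. (b) We determine when two families have asymptotically the same power functions. For exponential families, this happens if and only if the cumulants of orders two, three and four agree. (c) When every weight has one of two distributions, we prove a comparison inequality for error probabilities that is multiplicative and does not depend on the number of edges. It applies to sparse graphs of diverging degree. Under a strict inequality of informations, the sufficiency in (a) extends to heterogeneous networks whose parameters can be estimated at a stated rate. The matching tests are shown to exist; we do not claim that they are efficiently computable.
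\end{abstract}

\section{Introduction}

Many networks record how strongly two nodes interact. The weighted stochastic block model describes such data by drawing each weight from a distribution that depends on the communities of its endpoints \cite{AJC15,HLM12,XJL20}. Two questions come before any clustering: whether the structure can be detected at all, and how much is lost when the weights are thresholded to a binary graph \cite{TB11}. Yuan and Shang \cite{YS22} answered both for two symmetric communities. Suppose the weights come from an exponential family with log-partition function $\psi$ and parameters $\tau\pm w/\sqrt n$. Then the boundary for consistent testing is $w^TD^2\psi(\tau)w=1$, and dichotomizing replaces $D^2\psi(\tau)$ by a matrix of rank at most one. Both matrices are Fisher informations. Their proof matches a second moment bound with a cycle count. This method does not give the boundary in many other problems, for instance when one community is much smaller than the other.

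In this paper, we ask which features of the weight distribution matter when the hypotheses are arbitrary. We obtain three main results for the regular families of Definition \ref{def}.
(a) At the scale $n^{-1/2}$, the Fisher information alone decides which hypotheses can be tested consistently. No margin is needed, so the statement also covers points on a detection boundary. The loss from dichotomizing computed in \cite{YS22} is therefore the loss for every testing problem at this scale.
(b) At the same scale, the Fisher information does not determine the attainable powers. We find a complete list of the quantities that do. For exponential families the result is a four moment theorem.
(c) For networks with two weight distributions, an explicit inequality between one-edge integrals guarantees that every test in one model is matched by a test in the other. All error probabilities, however small, increase at most by a factor that does not depend on the size of the network.

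The idea that a weak channel acts only through its Fisher information was put forward for low-rank estimation in \cite{LKZ15}. It was proved for the mutual information in \cite{DAM17,KXZ16}. Those results control the log-likelihood up to $o(n)$, whereas testing is decided at order one. Universality results for testing treat particular priors \cite{CLL22}, or second moments of the likelihood ratio and of its low-degree projections \cite{PWBM18,K24}. Recently, \cite{MW26} computed the loss from thresholding in the detection of latent geometry. Entrywise reductions \cite{BBH19,LBP24} apply to any structure, but in general they lose signal. Asymptotic equivalence for exponential families \cite{GN98} loses no signal, but it requires a smooth parameter array.

The earlier work closest to our method concerns the less noisy order of channels \cite{KM77,MP18,PW20}. That order passes to products and compares $\chi^2$-type divergences, but not total variation. The case $\beta=1$, $k=2$ of our main lemma is a comparison of this kind, and it is the only case needed for (a). To reach exact error probabilities, we apply Lindeberg's replacement method to a smoothed minimum, as in \cite{C05}. The usual method adds up one error term per edge. Here each error is a small fraction of the gain from observing the same edge, so the errors do not accumulate.

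Section \ref{sec:2} gives the results on consistency, dichotomizing and power. Section \ref{sec:3} goes beyond the scale $n^{-1/2}$. Section \ref{sec:4} contains applications, and Section \ref{sec:5} contains the proofs.

\subsection{Problem Formulation}

Let $\cP=\{P_u\}$ be a family of distributions indexed by $u\in\R^m$, and fix $\tau\in\R^m$ and $R>0$. Unless stated otherwise,
\[
N=\binom n2,\qquad \theta=n^{-1/2}.
\]
A \emph{structure} is an array $x=(x_e)$, indexed by the $N$ pairs of nodes, with $x_e\in\R^m$ and $|x_e|\le R$. Given $x$, the weights are independent and
\begin{equation}\label{model}
A_e\sim P_{\tau+\theta x_e}.
\end{equation}
We write $\E_x$ for the corresponding expectation. A test is a measurable function $\phi$ of the weights with values in $[0,1]$, and $x\mapsto\E_x\phi$ is its power function.

A \emph{testing problem} is a sequence of pairs $(H_0,H_1)$ of sets of probability distributions on structures, with $R$ fixed along the sequence. It is \emph{testable from} $\cP$ if some sequence of tests satisfies
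\[
\sup_{\pi\in H_0}\int\E_x\phi\,d\pi(x)+\sup_{\pi\in H_1}\int\E_x(1-\phi)\,d\pi(x)\longrightarrow0 .
\]
Nothing is assumed about $H_0$ and $H_1$. They may describe any number of communities, planted subgraphs or latent geometry, and both may be composite. The problem of \cite{YS22} is
\begin{equation}\label{two}
H_0:\ x_{ij}=0\qquad\text{versus}\qquad H_1:\ x_{ij}=w\sigma_i\sigma_j,
\end{equation}
where $w\in\R^m$ is fixed and the $\sigma_i$ are independent uniform signs.

\subsection{Notation}

Objects belonging to a second family $\cP'$ carry a prime. We write $v\cdot f$ and $|f|$ for the Euclidean inner product and norm, with the trace inner product on symmetric matrices. The $L^p$ norm of a random variable is $\|\cdot\|_p$, and the $\ell^4$ norm of a vector is $|\cdot|_4$. The relation $I\succeq I'$ means that $I-I'$ is positive semidefinite. Total variation distance is denoted by $\TV$. A \emph{rule with $k$ actions} is a measurable map $(\phi_1,\dots,\phi_k)$ from the data to probability vectors. A test $\phi$ is identified with the rule $(\phi,1-\phi)$.

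\section{Universal Limits and Quantification of Information Loss}\label{sec:2}

\subsection{Existence of Consistent Tests}

\begin{Definition}\label{def}
Let $\Theta\subset\R^m$ be compact, and let $\cP$ be a family of mutually absolutely continuous distributions indexed by a neighborhood of $\Theta$. The family is \emph{regular on} $\Theta$ if, uniformly over $\tau\in\Theta$ and small $h$,
\[
\frac{dP_{\tau+h}}{dP_\tau}=1+h\cdot S+\frac12h^THh+O(|h|^3)\quad\text{in }L^2(P_\tau).
\]
Here the random vector $S=S_\tau$ and the random symmetric matrix $H=H_\tau$ are centered under $P_\tau$, and each of their moments is bounded on $\Theta$. We also require that the nonzero eigenvalues of the Fisher information $I(\tau)=\Cov(S_\tau)$ be bounded away from zero on $\Theta$. When $\Theta=\{\tau\}$, we call $\cP$ \emph{regular at} $\tau$ and write $I=I(\tau)$.
\end{Definition}

An exponential family with densities $e^{u\cdot T-\psi(u)}$ is regular at every interior point of its natural parameter space. In that case
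\begin{equation}\label{expfam}
S=T-D\psi(\tau),\qquad H=SS^T-D^2\psi(\tau),\qquad I=D^2\psi(\tau).
\end{equation}
Applying a fixed function to the weight preserves regularity at $\tau$, because it replaces each term of the expansion by a conditional expectation.

\begin{Theorem}\label{thm:cons}
Let $\cP$ and $\cP'$ be regular at $\tau$. In model \eqref{model}, the following statements are equivalent.
\begin{itemize}
\item[(I)] $I\succeq I'$.
\item[(II)] For every $R$, every problem testable from $\cP'$ is testable from $\cP$.
\item[(III)] Every problem of the form \eqref{two} testable from $\cP'$ is testable from $\cP$.
\end{itemize}
\end{Theorem}

Thus the two-community problem is a complete benchmark: a family that does as well as another on \eqref{two} does as well on every problem. The theorem also reduces each problem to its Gaussian version, whether or not the Gaussian boundary is known.

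\subsection{Information Loss of Dichotomizing}

Fix a threshold $t_0$ and let $\tilde A_e=\mathbf 1\{A_e>t_0\}$. Put
\[
p_0=P_\tau(A>t_0),\qquad \mathbf a=\int_{\{A>t_0\}}S\,dP_\tau ,
\]
and assume $0<p_0<1$. The dichotomized family has Fisher information $\mathbf a\mathbf a^T/(p_0(1-p_0))$. Applying Theorem \ref{thm:cons} in both directions gives the following result.

\begin{Corollary}\label{cor:dich}
Let $\cP$ be regular at $\tau$, and consider any testing problem in model \eqref{model}.
\begin{itemize}
\item[(I)] It is testable from $\tilde A$ if and only if it is testable from independent Gaussian weights with variance one and means $\mathbf a\cdot x_e/\sqrt{np_0(1-p_0)}$.
\item[(II)] Suppose $m=1$ and $I>0$, and let $\kappa=\mathbf a^2/(p_0(1-p_0)I)$. The problem is testable from $\tilde A$ if and only if the problem obtained by multiplying all structures by $\sqrt\kappa$ is testable from $A$.
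\end{itemize}
\end{Corollary}

\noindent{\bf Example 1 (Exponential and normal weights).} For exponential weights with rate $\tau$, we have $1/\kappa=(e^{\tau t_0}-1)/(\tau t_0)^2$. Its minimum is about $1.544$, attained near $t_0=1.594/\tau$. These numbers were found for \eqref{two} in \cite{YS22}. By Corollary \ref{cor:dich} and Theorem \ref{thm:cons}, this threshold is best for every testing problem, and the loss is always the same. For a normal location family with $t_0=\tau$, we have $\kappa=2/\pi$.

\subsection{A Four Moment Theorem for Power}

When no consistent test exists, one still wants to know the attainable power. Define
\[
\delta_n(\cP,\cP')=\sup_{\phi'}\inf_{\phi}\sup_x|\E_x\phi-\E'_x\phi'| .
\]
This is the deficiency for two-action problems \cite{T91}. If it tends to zero, every test based on $\cP'$ can be imitated from $\cP$, simultaneously at all structures. We say that $\cP$ and $\cP'$ have \emph{the same power functions} if $\delta_n(\cP,\cP')$ and $\delta_n(\cP',\cP)$ both tend to zero.

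\begin{Theorem}\label{thm:power}
Let $\cP$ and $\cP'$ be regular at $\tau$, and fix $R>0$ in model \eqref{model}.
\begin{itemize}
\item[(I)] The families have the same power functions if and only if the random vectors $(S,H)$ and $(S',H')$ have the same covariance matrix, and $S$ and $S'$ have the same third moments.
\item[(II)] Two exponential families have the same power functions if and only if
\[
D^j\psi(\tau)=D^j\psi'(\tau),\qquad j=2,3,4,
\]
where $\psi$ and $\psi'$ are their log-partition functions.
\end{itemize}
\end{Theorem}

The fourth derivative of $\psi$ appears in the second moment computation of \cite{YS22}, and in the differential equation of their Section 2.3. Theorem \ref{thm:power} shows that no higher derivative affects any testing problem at this scale.

\medskip
\noindent{\bf Example 2 (Three levels).} The law with masses $1/6,2/3,1/6$ at $-\sqrt3,0,\sqrt3$ has the first four moments of $N(0,1)$. At $\tau=0$, the exponential family that it generates therefore has the same power functions as the normal location family. No family of binary weights does. Indeed, the covariance of $(S,H)$ has rank two for normal weights and rank at most one for binary weights.

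\medskip
Consistency and power depend on different quantities because $N\theta^4\to1/2$. The next result shows that this scale is the borderline case.

\begin{Proposition}\label{prop:scale}
Consider \eqref{model} with arbitrary sequences $N\ge1$ and $\theta\to0$.
\begin{itemize}
\item[(I)] If $N\theta^4\to0$, both families are regular at $\tau$, and $I\succeq I'$, then $\delta_n(\cP,\cP')\to0$.
\item[(II)] If $N\theta^4\to\infty$, there are regular families with $I=I'$ and a problem testable from only one of them.
\end{itemize}
\end{Proposition}

Part (I) covers weighted $d$-uniform hypergraphs with $d\ge3$ at the scale $\theta=n^{-(d-1)/2}$. For these, the Fisher information determines all limiting powers.

\section{Results Beyond the Local Scale}\label{sec:3}

\subsection{A Dimension-free Inequality}

Suppose now that there are $N$ edges, with $N$ arbitrary, and that a structure is any $x\in\{-1,1\}^N$. The weights are independent, with $A_e\sim P$ if $x_e=1$ and $A_e\sim Q$ if $x_e=-1$. The distributions $P$ and $Q$ need not belong to a parametric family. We assume that they are mutually absolutely continuous, with densities $p$ and $q$. For $t\in\R$, define
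\[
J_t(P,Q)=\int\frac{(p-q)^2}{2(p+q)}\,\max\Big(\frac pq,\frac qp\Big)^t .
\]

\begin{Theorem}\label{thm:free}
The following results hold for pairs $(P,Q)$ and $(P',Q')$ as above.
\begin{itemize}
\item[(I)] Suppose $\beta\ge1$ and
\begin{equation}\label{Jcond}
J_{-2\beta-4}(P,Q)\ge J_{2\beta+4}(P',Q').
\end{equation}
For all $N$ and $k$, and every rule $\phi'$ with $k$ actions, there is a rule $\phi$ such that
\begin{equation}\label{mult}
\E_x\phi_a\le k^{1/\beta}\,\E'_x\phi'_a\qquad\text{for all }x\in\{-1,1\}^N,\ a=1,\dots,k .
\end{equation}
\item[(II)] Let each pair belong to a fixed minimal exponential family, with parameters in a compact subset of the interior and at distance of order $\theta\to0$. If $\liminf J_0(P,Q)/J_0(P',Q')>1$, then \eqref{mult} eventually holds with the factor $k^{O(\theta)}$. This factor tends to one when $\theta\log k\to0$.
\item[(III)] The condition $\theta\log k\to0$ cannot be weakened. Fix any $C>1$. Let $P,Q$ be Bernoulli with means $(1\pm C\theta)/2$, and let $P',Q'$ be $N(\pm\theta,1)$. If $\liminf\theta\log k>0$, then \eqref{mult} fails for some $N$ and $\phi'$ when $k^{1/\beta}$ is replaced by any factor tending to one.
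\end{itemize}
\end{Theorem}

Inequality \eqref{mult} bounds the risk of $\phi$ by $k^{1/\beta}$ times the risk of $\phi'$, for every nonnegative loss and at every structure. It is informative even for exponentially small error probabilities. Part (III) shows that it does not come from a transformation of one data set into the other, since such a transformation would work for all $k$.

\subsection{Heterogeneous Networks}

In real networks, edge parameters often differ by amounts of order one. Let $N=\binom n2$, and let the weights be independent with $A_e\sim P_{u_e}$. The array $u$ ranges over a set $\mathcal M_n\subset\Theta^N$, and hypotheses are now sets of distributions on $\mathcal M_n$.

We call $\mathcal M_n$ \emph{estimable} in $\cP$ and $\cP'$ if the edges can be split into two sets with the following property. From the weights on either set, in either family, one can compute $\hat u\in\Theta^N$ such that
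\begin{equation}\label{est}
\sum_e|\hat u_e-u_e|^4=O_P(1),\qquad \max_e|\hat u_e-u_e|=O_P(n^{-c})
\end{equation}
for some $c>0$, uniformly over $u\in\mathcal M_n$.

\begin{Theorem}\label{thm:global}
Let $\cP$ and $\cP'$ be regular on $\Theta$, and let $\mathcal M_n$ be estimable in them. Suppose that $I(u)\succeq(1+\varepsilon)I'(u)$ for all $u\in\Theta$ and some fixed $\varepsilon>0$. Then every problem on $\mathcal M_n$ testable from $\cP'$ is testable from $\cP$.
\end{Theorem}

\section{Applications}\label{sec:4}

\subsection{Communities of Unequal Sizes}

Let $\xi_1,\dots,\xi_n$ be independent copies of a bounded variable $\xi$ with mean zero and variance one. Let $\tilde\xi$ be another copy and let $Z\sim N(0,1)$, all independent. Define
\[
\Upsilon(r)=\E\log\E_{\tilde\xi}\,e^{\sqrt rZ\tilde\xi+r\xi\tilde\xi-r\tilde\xi^2/2},\qquad
\lambda_c=\sup\Big\{\lambda:\Upsilon(\lambda q)\le\frac{\lambda q^2}4\text{ for all }q\ge0\Big\}.
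\]
We use the following theorem of El Alaoui, Krzakala and Jordan \cite{EKJ20}. Let $W_{ij}$, $i<j$, be independent standard normal variables. The laws of $(W_{ij})$ and $(W_{ij}+\sqrt{\lambda/n}\,\xi_i\xi_j)$ are mutually contiguous if $\lambda<\lambda_c$, and asymptotically singular if $\lambda>\lambda_c$. For uniform signs, $\lambda_c=1$. For a two-point law whose smaller mass is below $1/2-1/\sqrt{12}$, one has $\lambda_c<1$ \cite{LM19}.

\begin{Corollary}\label{cor:rank}
In each of the following problems, a consistent test exists if $\lambda>\lambda_c$ and does not exist if $\lambda<\lambda_c$.
\begin{itemize}
\item[(I)] Model \eqref{model} with a family regular at $\tau$, testing $x_{ij}=0$ against $x_{ij}=w\xi_i\xi_j$. Here $\lambda=w^TIw$.
\item[(II)] A binary graph with $d\to\infty$ and $d=o(n)$, testing edge probabilities $d/n$ against $(d+\sqrt{\lambda d}\,\xi_i\xi_j)/n$.
\end{itemize}
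\end{Corollary}

For a dichotomized network, (I) holds with $\lambda=(\mathbf a\cdot w)^2/(p_0(1-p_0))$. No second moment condition on $\xi$ is needed.

\subsection{Unknown Node Effects}

Consider arrays of the form
\begin{equation}\label{node}
u_{ij}=\alpha_i+\alpha_j+x_{ij}/\sqrt n,\qquad \alpha_i\in[\alpha_-,\alpha_+],\quad |x_{ij}|\le R .
\end{equation}
Let $\Theta$ be a compact interval that contains $[2\alpha_-,2\alpha_+]$ in its interior.

\begin{Corollary}\label{cor:node}
Let $\cP$ be a one-parameter exponential family with $\Theta$ in the interior of its parameter space, or a dichotomization of such a family. Assume $I(u)>0$ on $\Theta$, and let $\Psi$ be an antiderivative of $\sqrt I$. For $c>0$, let $\mathcal G_c$ be the family $N(c\Psi(u),1)$. The following statements hold for every problem on the arrays \eqref{node}.
\begin{itemize}
\item[(I)] If it is testable from $\mathcal G_c$ for some $c<1$, it is testable from $\cP$.
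\item[(II)] If it is testable from $\cP$, it is testable from $\mathcal G_c$ for every $c>1$.
\end{itemize}
\end{Corollary}

\section{Proofs of the Main Results}\label{sec:5}

\subsection{Two Lemmas}

The first lemma compares models whose one-edge densities are affine in the parameter. The second reduces regular families to such models.

Let $\cV$ be a bounded convex set containing $0$ in a Euclidean space, and put $|f|_\cV=\sup_{v\in\cV}|v\cdot f|$. For $\beta\ge1$, let $\mathcal K_\beta$ be the class of functions on $\{|f|_\cV<1\}$ of the form
\begin{equation}\label{K}
K(f)=\Big(\sum_cq_c(1+v_c\cdot f)^{-\beta}\Big)^{-2-1/\beta}\big[(1+v_a\cdot f)(1+v_b\cdot f)\big]^{-\beta-2}.
\end{equation}
Here $q$ is a finite probability vector, all $v_c$ lie in $\cV$, and $a,b$ are two of the indices. Each factor $1+v_c\cdot f$ lies between $1-|f|_\cV$ and $1+|f|_\cV$. Hence
\begin{equation}\label{K1}
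\Lambda(f)^{-2\beta-4}\le K(f)\le\Lambda(f)^{2\beta+4},\qquad \Lambda(f)=\frac{1+|f|_\cV}{1-|f|_\cV}.
\end{equation}
For $|f|_\cV\le1/2$, Taylor's formula gives, uniformly over $\mathcal K_\beta$,
\begin{equation}\label{K2}
K(f)=1+\gamma\cdot f+O_\beta(|f|_\cV^2),\qquad \gamma=(2\beta+1)\sum_cq_cv_c-(\beta+2)(v_a+v_b).
\end{equation}

For $e=1,\dots,N$, let $F_e$ and $F'_e$ be centered random vectors on probability spaces $(\Omega_e,\mu_e)$ and $(\Omega'_e,\mu'_e)$. Assume $|F_e|_\cV<1$ and $|F'_e|_\cV<1$. Let $\mathcal J$ be any index set. Each $j\in\mathcal J$ specifies an array $v^j\in\cV^N$ and a nonnegative integrable function $g_j$ on a further probability space $(\Omega_0,\mu_0)$. Define
\[
\LL_j\phi=\int\phi\,g_j\prod_{e=1}^N(1+v_e^j\cdot F_e)\,d\mu_0\,d\mu_1\cdots d\mu_N .
\]
Define $\LL'_j$ in the same way from $F'_e$ and $\mu'_e$, with the same $g_j$. The factor $g_j$ describes an observation shared by the two models. It equals one except in the proof of Theorem \ref{thm:global}.

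\begin{Lemma}\label{lem:main}
Suppose that, for all edges $e$, all $K\in\mathcal K_\beta$ and all vectors $w$,
\begin{equation}\label{cond}
\E\big[K(F_e)(w\cdot F_e)^2\big]\ge\E\big[K(F'_e)(w\cdot F'_e)^2\big].
\end{equation}
Then for every rule $\phi'$ with $k$ actions there is a rule $\phi$ such that $\LL_j\phi_a\le k^{1/\beta}\LL'_j\phi'_a$ for all $j\in\mathcal J$ and all $a$.
\end{Lemma}

\begin{proof}
For $z\in(0,\infty)^k$, let $\Phi(z)=(\sum_az_a^{-\beta})^{-1/\beta}$, and set $\Phi(0)=0$. Then
\begin{equation}\label{softmin}
\Phi(z)\le\min_az_a\le k^{1/\beta}\Phi(z).
\end{equation}

\emph{Step 1: one edge.} Fix $z\in(0,\infty)^k$, $v_1,\dots,v_k\in\cV$ and $f$ with $|f|_\cV<1$. For $0\le s\le1$, put
\[
z_a(s)=z_a(1+sv_a\cdot f),\quad \varphi(s)=\Phi(z(s)),\quad q_a(s)=\frac{z_a(s)^{-\beta}}{\sum_cz_c(s)^{-\beta}},\quad r_a(s)=\frac{v_a\cdot f}{1+sv_a\cdot f}.
\]
Let $\bar r=\sum_aq_ar_a$, and denote derivatives in $s$ by dots. We have $\dot\varphi=\varphi\bar r$, $\dot q_a=-\beta q_a(r_a-\bar r)$ and $\dot r_a=-r_a^2$. Therefore
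\[
-\ddot\varphi=(\beta+1)\,\varphi\sum_{a<b}q_aq_b(r_a-r_b)^2 .
\]
Moreover,
\[
r_a-r_b=\frac{(v_a-v_b)\cdot f}{(1+sv_a\cdot f)(1+sv_b\cdot f)}.
\]
Let $K_{ab}$ be the function \eqref{K} with $q=q(0)$. Expressing $\varphi(s)$ and $q(s)$ through their values at zero gives
\[
-\ddot\varphi(s)=(\beta+1)\Phi(z)\sum_{a<b}q_a(0)q_b(0)\,\big((v_a-v_b)\cdot f\big)^2K_{ab}(sf).
\]
The function $f\mapsto K_{ab}(sf)$ belongs to $\mathcal K_\beta$, because $s\cV\subset\cV$. Now use
\[
\varphi(1)=\Phi(z)+\dot\varphi(0)+\int_0^1(1-s)\ddot\varphi(s)\,ds
\]
with $f=F_e$ and with $f=F'_e$. The term $\dot\varphi(0)$ is linear in $f$, so it has mean zero. By \eqref{cond} and Tonelli's theorem,
\begin{equation}\label{oneedge}
\E\,\Phi\big((z_a(1+v_a\cdot F_e))_a\big)\le\E\,\Phi\big((z_a(1+v_a\cdot F'_e))_a\big).
\end{equation}

\emph{Step 2: all edges.} Suppose $\mathcal J$ is finite, and let $\omega_{ja}>0$ be arbitrary weights. Put
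\[
Z_a=\sum_j\omega_{ja}\,g_j\prod_e(1+v_e^j\cdot F_e),
\]
and define $Z'_a$ from the $F'_e$ in the same way. Replace the $F_e$ by the $F'_e$ one at a time. At the step for edge $e$, condition on all other coordinates. If all $g_j$ vanish, there is nothing to compare. Otherwise the $a$th sum has the form $z_a(1+v_a\cdot F_e)$, where $z_a>0$ and $v_a$ is a convex combination of the $v_e^j$. Thus \eqref{oneedge} applies at every step, and $\E\Phi(Z)\le\E\Phi(Z')$. By \eqref{softmin},
\begin{equation}\label{bayes}
\min_\phi\sum_{j,a}\omega_{ja}\LL_j\phi_a=\E\min_aZ_a\le k^{1/\beta}\E\min_aZ'_a\le k^{1/\beta}\sum_{j,a}\omega_{ja}\LL'_j\phi'_a .
\end{equation}
By continuity, the same inequality holds for all $\omega_{ja}\ge0$.

\emph{Step 3: one rule for all indices.} The rules form a convex, weak* compact subset of $(L^\infty)^k$, and each $\LL_j$ is weak* continuous. For finite $\mathcal J$, the vectors $(\LL_j\phi_a)_{j,a}$ therefore form a compact convex set. Suppose this set misses the orthant $\{y:y_{ja}\le k^{1/\beta}\LL'_j\phi'_a\text{ for all }j,a\}$. Then a strictly separating hyperplane supplies weights $\omega\ge0$ that violate \eqref{bayes}. This proves the lemma for finite $\mathcal J$. The general case follows from the finite intersection property.
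\end{proof}

Now let $\cP$ be regular on $\Theta$. Let $\rho\to0$, with $N$ bounded by a fixed power of $1/\rho$. At a base point $\tau$, put $G=(S,H)$ and define
\[
\bar G=(\bar S,\bar H)=G\,\mathbf 1\{|G|\le\rho^{-1/4}\}-\E\big[G\,\mathbf 1\{|G|\le\rho^{-1/4}\}\big].
\]
For $|h|\le\rho$, the function
\[
\bar f_h=1+h\cdot\bar S+\tfrac12h^T\bar Hh
\]
is uniformly $1+o(1)$, and is a probability density with respect to $P_\tau$. The H\"older and Markov inequalities give, for all fixed $p$ and $l$,
\begin{equation}\label{trunc}
\|w\cdot(G-\bar G)\|_p\le C_{p,l}\,\rho^l\,\|w\cdot G\|_{2p}.
\end{equation}
At a fixed $\tau$, projecting $w$ onto the range of $\Cov(G)$ shows that
\begin{equation}\label{norms}
\|w\cdot G\|_p\le C_p\|w\cdot G\|_2 .
\end{equation}
The same bound for $S$ alone is uniform on $\Theta$, by the eigenvalue condition in Definition \ref{def}.

\begin{Lemma}\label{lem:lin}
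Let $\tau_e\in\Theta$ and $|h_e|\le\rho$, with $\sum_e|h_e|^4\le L$ for a fixed $L$. Let $\bar{\mathbb P}$ be the product of the laws with densities $\bar f_{h_e}$ at the base points $\tau_e$.
\begin{itemize}
\item[(I)] $\TV(\bigotimes_eP_{\tau_e+h_e},\bar{\mathbb P})\to0$, uniformly over these arrays.
\item[(II)] Let $\LL$ be the product of laws with densities $\ell_e\ge1/2$, and put $D=\sum_e\|\ell_e-\bar f_{h_e}\|_2^2$. Then $\TV(\LL,\bar{\mathbb P})\le\sqrt{2D}$. Moreover, every test $\phi$ satisfies
\[
\LL\phi\le e^D(\bar{\mathbb P}\phi)^{1/2},\qquad \bar{\mathbb P}\phi\le e^D(\LL\phi)^{1/2}.
\]
\end{itemize}
\end{Lemma}

\begin{proof}
Suppose $f,g$ are densities with $g\ge1/2$. Then $\int(\sqrt f-\sqrt g)^2\le\int(f-g)^2/g\le2\|f-g\|_2^2$. Squared Hellinger distance is subadditive over products and dominates $\TV^2$. By regularity and \eqref{trunc}, the squared distance in (I) is at most $C\sum_e(|h_e|^6+\rho^{2l})$. This tends to zero for large $l$. The same argument gives the first bound in (II). Each of the two likelihood ratios between $\LL$ and $\bar{\mathbb P}$ has second moment at most $e^{2D}$. The last two bounds follow by the Cauchy--Schwarz inequality.
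\end{proof}

\subsection{Proof of Theorem \ref{thm:cons} and Proposition \ref{prop:scale}}

Assume $I\succeq I'$ and $N\theta^4=O(1)$, and fix $\beta\ge1$. Take $\rho=R\theta$ and $\cV=\{h:|h|\le\rho\}$. Put
\[
F=(1+C_0\theta)\bar S,\qquad F'=\bar S',
\]
where $C_0$ is a constant to be chosen. By \eqref{K2}, $|K(f)-1|\le C\theta|f|$ on the ranges of $F$ and $F'$. Using \eqref{trunc} and \eqref{norms}, we obtain for small $\theta$
\begin{align*}
\E[K(F)(w\cdot F)^2]&\ge(1+C_0\theta)^2(1-C_1\theta)\,w^TIw,\\
\E[K(F')(w\cdot F')^2]&\le(1+C_1\theta)\,w^TI'w .
\end{align*}
The constant $C_1$ does not depend on $C_0$, $K$ or $w$. With $C_0=2C_1$, condition \eqref{cond} holds. Given a test $\phi'$, Lemma \ref{lem:main} with $v_e^x=\theta x_e$ yields a test $\phi$ such that
\begin{equation}\label{lincomp}
\LL_x\phi_a\le2^{1/\beta}\LL'_x\phi'_a\qquad\text{for all }x\text{ and }a=1,2 .
\end{equation}
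The density $1+h\cdot F$ is within $O(\theta^2)$ of $\bar f_h$ in $L^2$, and the same holds for the second family. Hence Lemma \ref{lem:lin} applies to both families with $D=O(N\theta^4)$.

\medskip\noindent{\bf Proof of Theorem \ref{thm:cons}.} Assume (I) and take $\beta=1$. Applying Lemma \ref{lem:lin} on both sides of \eqref{lincomp} gives, uniformly in $x$,
\begin{equation}\label{quarter}
\E_x\phi_a\le C(\E'_x\phi'_a)^{1/4}+o(1),\qquad a=1,2 .
\end{equation}
By Jensen's inequality, the same bound holds for error probabilities averaged over any prior. This proves (II). Statement (III) is a special case of (II).

Suppose (I) fails. Then some $w$ satisfies $w^TIw<1<w^TI'w$. The family $t\mapsto P_{\tau+tw}$ is regular at $0$ and has the same information as $t\mapsto N(t\sqrt{w^TIw},1)$. By the implication just proved, the same problems are testable from these two families. The Gaussian boundary for \eqref{two} is $1$, as recalled in Section \ref{sec:4}. So \eqref{two} is not testable from $\cP$. The same argument shows that it is testable from $\cP'$. Thus (III) fails. \qed

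\medskip\noindent{\bf Proof of Proposition \ref{prop:scale}.} (I) The two inequalities in \eqref{lincomp} imply $|\LL_x\phi-\LL'_x\phi'|\le2^{1/\beta}-1$. Here $D\to0$, so $\limsup\delta_n(\cP,\cP')\le2^{1/\beta}-1$. Now let $\beta\to\infty$.

(II) The families $N(u,1)$ and Bernoulli$((1+u)/2)$ both have information $1$ at $u=0$. Test $x=0$ against independent uniform signs $x_e$. The two Bernoulli laws are identical. In the normal family, $\sum_eA_e^2$ has variance $O(N)$ under both hypotheses, and its mean changes by $N\theta^2\gg\sqrt N$. \qed

\subsection{Proof of Theorem \ref{thm:power}}

By \eqref{expfam}, the condition in (I) says for exponential families that $S$ and $S'$ have the same moments up to order four. Thus (II) follows from (I). Write $\Gamma=\Cov(G)$ and $v(h)=(h,hh^T/2)$, so that $\bar f_h=1+v(h)\cdot\bar G$. Take $\rho=R\theta$.

\medskip\noindent{\bf Sufficiency.} We strengthen the first model by an amount that is negligible in total variation, and then verify \eqref{cond}. Fix $\beta$, and let $\cV$ be the convex hull of $\{v(h):|h|\le\rho\}$. Let $\zeta$ be an auxiliary symmetric matrix, independent of $G$, whose coordinates in an orthonormal basis are independent uniform signs. Put
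\[
F=(1+\theta^{3/2})\bar G+(0,\theta^{1/8}\zeta),\qquad F'=\bar G'.
\]
Fix $K\in\mathcal K_\beta$ and $w=(w_1,w_2)$, and set $s_1=(w^T\Gamma w)^{1/2}$ and $s_2=|w_2|$. The vector $\gamma=(\gamma_1,\gamma_2)$ in \eqref{K2} satisfies $|\gamma_1|=O(\theta)$ and $|\gamma_2|=O(\theta^2)$. By assumption, $s_1$ and
\[
\nu=\E[(w_1\cdot S)^2(\gamma_1\cdot S)]
\]
are the same for both families. We have the identity
\[
(w\cdot G)^2-(w_1\cdot S)^2=(w_2\cdot H)(2w\cdot G-w_2\cdot H).
\]
Together with \eqref{norms}, it gives $\E[(w\cdot G)^2(\gamma_1\cdot S)]=\nu+O(\theta s_1s_2+\theta s_2^2)$. Put $\mathcal E=\theta^2s_1^2+\theta s_1s_2+\theta s_2^2$. Then \eqref{K2}, \eqref{trunc} and \eqref{norms} yield
\begin{align*}
\E[K(F')(w\cdot F')^2]&=s_1^2+\nu+O(\mathcal E),\\
\E[K(F)(w\cdot F)^2]&=(1+\theta^{3/2})^2s_1^2+\theta^{1/4}s_2^2+\nu+O(\mathcal E).
\end{align*}
In the second line, $\zeta$ contributes nothing to the term containing $\gamma_1$, because $\zeta$ and $\bar S$ are independent and centered. Since $\theta^{3/2}s_1^2+\theta^{1/4}s_2^2\ge2\theta^{7/8}s_1s_2$, we have $\mathcal E=o(\theta^{3/2}s_1^2+\theta^{1/4}s_2^2)$ uniformly in $w$. So \eqref{cond} holds for large $n$, and Lemma \ref{lem:main} gives \eqref{lincomp} with $v_e^x=v(\theta x_e)$.

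Next,
\[
\|1+v(h)\cdot F-\bar f_h\|_2=O(\theta^{5/2}+\theta^{17/8})=o(\theta^2).
\]
Thus Lemma \ref{lem:lin} applies with $D\to0$, on the sample space enlarged by $\zeta$. In the original model, the matrices $\zeta$ are independent of the data and can be averaged out of the test. Hence $\limsup\delta_n(\cP,\cP')\le2^{1/\beta}-1$. Let $\beta\to\infty$, and then exchange the families.

\medskip\noindent{\bf Necessity of equal covariances.} Suppose the families have the same power functions. Take any two priors on structures. The total variation distance between the two resulting laws of the data differs between the families by at most $2\max\{\delta_n(\cP,\cP'),\delta_n(\cP',\cP)\}=o(1)$. We apply this observation twice.

Let $b\in\R^m$, and let $B$ be a sufficiently small symmetric matrix. Choose two centered laws on $\{|x|\le R/2\}$ whose covariances differ by $2B$, and translate the second by $\theta b$. Under hypothesis $i\in\{0,1\}$, draw the $x_e$ independently from the corresponding law. The weights are then independent, with densities
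\[
1+\theta^2t_i+o(\theta^2)\ \text{ in }L^2(P_\tau),\qquad t_1-t_0=(b,B)\cdot G .
\]
We have $N\theta^4\to1/2$. By local asymptotic normality for independent observations \cite[Lemma 25.14]{V98}, the log-likelihood ratio converges under the first hypothesis to $N(-s^2/2,s^2)$, where $s^2=\frac12\Var((b,B)\cdot G)$. The limiting total variation distance is a strictly increasing function of $s$. So the quadratic forms $\Gamma$ and $\Gamma'$ agree near zero, and $\Gamma=\Gamma'$.

\medskip\noindent{\bf Necessity of equal third moments.} We construct a problem whose transition is sharp enough to detect a difference in skewness. Suppose $\E(w\cdot S)^3\ne\E(w\cdot S')^3$ for some $w$. Then $w^TIw=w^TI'w>0$. Let $\chi$ be a centered two-point variable with $\E\chi^3\ne0$ and $|\chi w|\le R$. Let $\pi$ be the law of a structure whose entries are independent copies of $\chi w$. By Lemma \ref{lem:lin}(I), we may replace both families by their truncated versions $\bar f_h$.

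Let $\bar f_*=\E_\chi\bar f_{\theta\chi w}$ be the marginal density of one weight, and define
\[
\imath(x,A)=\sum_e\log\frac{\bar f_{\theta x_e}(A_e)}{\bar f_*(A_e)} .
\]
Write $\imath$ for this variable when $x\sim\pi$ and $A$ is generated from $x$. Its summands are independent, identically distributed and uniformly $o(1)$. We have $\bar f_*=1+O(\theta^2)$ in every $L^p$, and $(1+y)\log(1+y)=y+y^2/2-y^3/6+O(y^4)$. Therefore
\begin{align*}
\E\imath&=\frac N2\,\E\big[v(\theta\chi w)^T\Gamma v(\theta\chi w)\big]-\frac{N\theta^3}6\,\E\chi^3\,\E(w\cdot S)^3+O(1),\\
\Var(\imath)&=(1+o(1))N\theta^2\,\E\chi^2\,w^TIw .
\end{align*}
By the Lindeberg central limit theorem, $\imath$ and $\imath'$ are asymptotically normal. Their standard deviations are asymptotically equal and of order $\sqrt n$. Since $\Gamma=\Gamma'$, their means differ by $(c+o(1))\sqrt n$ with $c\ne0$.

Let $M=\lceil e^{\E\imath}\rceil$, and draw $x^1,\dots,x^M$ independently from $\pi$. We test $\pi$ against the uniform distribution on this list. Let $T$ be the total variation distance between the two laws of the data. The likelihood ratio is $\mathcal L=M^{-1}\sum_je^{\imath(x^j,A)}$. We use the following soft covering bounds (compare \cite{H06,C13}). For $t>0$, with the expectation taken over the list,
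\begin{equation}\label{cover}
(1-e^{-t})\,\mathbb P(\imath>\log M+t)\le\E T\le\mathbb P(\imath>\log M-t)+\tfrac12e^{-t/2}.
\end{equation}
For the lower bound, write $T$ as the mean of $(1-1/\mathcal L)_+$ under the alternative. Then keep only the summand of $\mathcal L$ that generated the data. For the upper bound, write $T$ as the null mean of $|\mathcal L-1|/2$. Split $\mathcal L$ according to whether $\imath(x^j,A)\le\log M-t$. Given $A$, the sum of these terms has variance at most $e^{-t}$ over the list. The remaining terms have total mean $\mathbb P(\imath>\log M-t)$. This proves \eqref{cover}.

Take $t=n^{1/4}$, and use the same $M$ and the same list for both families. Then $\E T\to1/2$, while $\E T'$ has a different limit. So there are deterministic lists for which $|T-T'|$ stays bounded away from zero. This contradicts the equality of power functions. Hence the cubic forms of $S$ and $S'$ agree, and so do all their third moments. \qed

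\subsection{Proof of Theorem \ref{thm:free}}

{\bf (I)} Take $\cV=[-1,1]$, $\mu_e=(P+Q)/2$ and $F_e=(p-q)/(p+q)$. Then $F_e$ is centered, $|F_e|<1$, and $1\pm F_e$ are the densities of $P$ and $Q$. Also $\Lambda(F_e)=\max(p/q,q/p)$, so $J_t(P,Q)=\E[F_e^2\Lambda(F_e)^t]$. Define $F'_e$ in the same way. By \eqref{K1}, condition \eqref{Jcond} implies \eqref{cond}, and Lemma \ref{lem:main} gives \eqref{mult}.

{\bf (II)} We have $|F_e|\le\log\Lambda(F_e)\le C\theta(1+|T|)$, where $T$ is the sufficient statistic. Minimality gives $J_0\asymp\theta^2$. The statistic $T$ has a uniformly bounded exponential moment. Hence $|J_t-J_0|\le C|t|\theta^3$ whenever $|t|\theta$ is below a small constant. So \eqref{Jcond} holds with $\beta=c/\theta$ for a small $c>0$.

{\bf (III)} Suppose $\theta\log k\ge c>0$, and fix $0<\eta<2c/C^2$. Take $\lfloor k/2\rfloor$ disjoint blocks of $r=\lfloor\eta/\theta\rfloor$ edges. Give all edges of a block one uniform sign, independently across blocks. An action names a block and guesses its sign.

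In the Bernoulli model, the posterior log-odds of every block are at most $2C\eta+o(1)$ in absolute value. Every rule therefore errs with probability at least $(1+e^{2C\eta})^{-1}-o(1)$. In the normal model, the log-odds are independent and have the form $\pm2\theta^2r+2\theta\sqrt r\,Z$ with $Z\sim N(0,1)$. With probability tending to one, their maximum is at least
\[
(1-o(1))\,2\theta\sqrt{2r\log k}-o(1)\ge2\sqrt{2\eta c}-o(1).
\]
Since $\sqrt{2\eta c}>C\eta$, the Bayes error of the normal model is smaller by a positive constant. Inequality \eqref{mult} with a factor tending to one would contradict this. \qed

\subsection{Proof of Theorem \ref{thm:global}}

We localize by splitting the sample, following \cite{N96}. Let $E_1,E_2$ be the two sets of edges. We show that a consistent test remains available when $\cP'$ is replaced by $\cP$ on $E_1$, whichever of the two families is observed on $E_2$. A second application with the sets exchanged then proves the theorem.

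Compute $\hat u$ from the weights on $E_2$, and round it to a finite $1/n$-net of $\Theta$. We may assume $c\le1$, so rounding preserves \eqref{est}. Put $\rho=n^{-c/2}$ and $\cV=\{h:|h|\le\rho\}$. Fix a possible value $\boldsymbol\tau=(\tau_e)$ of $\hat u$. For $e\in E_1$, take $F_e=\bar S_{\tau_e}$ and $F'_e=\bar S'_{\tau_e}$. Both have $\cV$-norm at most $2\rho^{3/4}$, so $K(F_e)$ and $K(F'_e)$ are uniformly $1+o(1)$ when $\beta=1$. By \eqref{trunc} and \eqref{norms}, truncation changes the two information forms by factors $1+o(1)$. The margin $\varepsilon$ therefore gives \eqref{cond}.

Apply Lemma \ref{lem:main} with
\[
\mathcal J=\{u\in\mathcal M_n:\max_e|u_e-\tau_e|\le\rho\},\qquad v_e^u=u_e-\tau_e .
\]
Let $g_u$ be the density of the weights on $E_2$, multiplied by $\mathbf 1\{\hat u=\boldsymbol\tau\}$. From the given test $\phi'$ we obtain a test $\phi^{\boldsymbol\tau}$. Define $\phi=\phi^{\hat u}$.

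For $u\in\mathcal M_n$ and fixed $L$, let $\mathcal B$ be the event that $\max_e|\hat u_e-u_e|\le\rho$ and $\sum_e|\hat u_e-u_e|^4\le L$. On $\mathcal B$, conditionally on the weights on $E_2$, Lemma \ref{lem:lin} applies to both families with $D\le CL$. Sum the conclusion of Lemma \ref{lem:main} over the values of $\hat u$ that occur on $\mathcal B$. As in \eqref{quarter}, using Jensen's inequality to remove the conditioning, we obtain
\[
\E_u\phi_a\le\mathbb P_u(\mathcal B^c)+C_L(\E'_u\phi'_a)^{1/4}+o(1),
\]
uniformly in $u$. Here $\E'_u$ and $\E_u$ refer to the models before and after the replacement. The test $\phi$ does not depend on $L$. Average over the priors, let $n\to\infty$, and then let $L\to\infty$. By \eqref{est}, $\phi$ is consistent whenever $\phi'$ is. \qed

\subsection{Proof of Corollaries \ref{cor:rank} and \ref{cor:node}}

\noindent{\bf Proof of Corollary \ref{cor:rank}.} For (I), apply Theorem \ref{thm:cons} to the families $t\mapsto P_{\tau+tw}$ and $t\mapsto N(t\sqrt\lambda,1)$, and use \cite{EKJ20}.

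For (II), put $x_{ij}=\sqrt\lambda\,\xi_i\xi_j$ under the alternative and $x_{ij}=0$ under the null. Let $R>0$ bound these entries. Given $x$, draw independent signs with means $x_{ij}/R$. The graph is then generated from these signs by the Bernoulli laws $P,Q$ with means $(d\pm R\sqrt d)/n$. Their likelihood ratio tends to one uniformly, so $J_t(P,Q)=(1+o(1))R^2/n$ for each fixed $t$.

For $c>0$, the Bernoulli pair with means $(1\pm cR/\sqrt n)/2$ has $J_t=(1+o(1))c^2R^2/n$. With the same signs, this pair generates the problem in (I) for the family Bernoulli$((1+u)/2)$, with signal strength $c^2\lambda$. If $\lambda>\lambda_c$, choose $c<1$ with $c^2\lambda>\lambda_c$. Theorem \ref{thm:free}(I) with $\beta=1$ transfers a consistent test to the sparse graph. If $\lambda<\lambda_c$, choose $c>1$ with $c^2\lambda<\lambda_c$. A consistent test for the sparse graph would transfer in the other direction and contradict (I). \qed

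\medskip\noindent{\bf Proof of Corollary \ref{cor:node}.} Both families are regular on $\Theta$, and $\mathcal G_c$ has information $c^2I(u)$. By Theorem \ref{thm:global}, it suffices to verify \eqref{est}. Each family has a statistic $T$ with bounded fourth moment whose mean $\mu(u)$ has a continuous positive derivative on $\Theta$. One may take the sufficient statistic, the signed indicator, or the Gaussian observation itself.

Split the edges by independent fair coins. With probability tending to one, each half has all degrees $n/2+o(n)$, and its adjacency matrix is within $o(n)$ of $\mathbf 1\mathbf 1^T/2$ in operator norm. Fix such a split. Each half $E$ then satisfies
\begin{equation}\label{gap}
\sum_{ij\in E}(y_i+y_j)^2\ge\frac n3|y|^2\qquad\text{for all }y\in\R^n .
\end{equation}

Let $\hat\alpha$ minimize, over $t\in[\alpha_-,\alpha_+]^n$, the $\ell^4$ norm of the vector with coordinates
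\[
\sum_{j:\,ij\in E}\big(T(A_{ij})-\mu(t_i+t_j)\big).
\]
At $t=\alpha$, each coordinate has fourth moment $O(n^2)$, so this norm is $O_P(n^{3/4})$. Put $y=\hat\alpha-\alpha$. Subtracting the vectors at $\alpha$ and $\hat\alpha$ and using the mean value theorem gives
\[
b_i:=\sum_{j:\,ij\in E}c_{ij}(y_i+y_j),\qquad |b|_4=O_P(n^{3/4}).
\]
The coefficients $c_{ij}=c_{ji}$ lie between two positive constants. By \eqref{gap},
\[
n|y|^2\le C\,y\cdot b\le C|y|\,n^{1/4}|b|_4,
\]
so $|y|=O_P(1)$. The definition of $b_i$ now gives $n|y_i|\le C(|b_i|+\sqrt n\,|y|)$. Hence $|y|_4=O_P(n^{-1/4})$. The estimator $\hat u_{ij}=\hat\alpha_i+\hat\alpha_j$ therefore satisfies \eqref{est}, with maximal error $O_P(n^{-1/4})$. \qed

\begin{thebibliography}{99}

\bibitem{AJC15} Aicher, C., Jacobs, A. Z. and Clauset, A. (2015). Learning latent block structure in weighted networks. \textit{Journal of Complex Networks}, 3, 221--248.

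\bibitem{BBH19} Brennan, M., Bresler, G. and Huleihel, W. (2019). Universality of computational lower bounds for submatrix detection. \textit{Conference on Learning Theory}.

\bibitem{C05} Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

\bibitem{CLL22} Chung, H. W., Lee, J. and Lee, J. O. (2022). Asymptotic normality of log likelihood ratio and fundamental limit of the weak detection for spiked Wigner matrices. arXiv:2203.00821.

\bibitem{C13} Cuff, P. (2013). Distributed channel synthesis. \textit{IEEE Transactions on Information Theory}, 59, 7071--7096.

\bibitem{DAM17} Deshpande, Y., Abbe, E. and Montanari, A. (2017). Asymptotic mutual information for the balanced binary stochastic block model. \textit{Information and Inference}, 6, 125--170.

\bibitem{EKJ20} El Alaoui, A., Krzakala, F. and Jordan, M. I. (2020). Fundamental limits of detection in the spiked Wigner model. \textit{Annals of Statistics}, 48, 863--885.

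\bibitem{GN98} Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. \textit{Probability Theory and Related Fields}, 111, 167--214.

\bibitem{H06} Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. \textit{IEEE Transactions on Information Theory}, 52, 1562--1575.

\bibitem{HLM12} Heimlicher, S., Lelarge, M. and Massouli\'e, L. (2012). Community detection in the labelled stochastic block model. arXiv:1209.2910.

\bibitem{KM77} K\"orner, J. and Marton, K. (1977). Comparison of two noisy channels. In \textit{Topics in Information Theory}, North-Holland, 411--423.

\bibitem{KXZ16} Krzakala, F., Xu, J. and Zdeborov\'a, L. (2016). Mutual information in rank-one matrix estimation. \textit{IEEE Information Theory Workshop}.

\bibitem{K24} Kunisky, D. (2024). Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862.

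\bibitem{LM19} Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. \textit{Probability Theory and Related Fields}, 173, 859--929.

\bibitem{LKZ15} Lesieur, T., Krzakala, F. and Zdeborov\'a, L. (2015). MMSE of probabilistic low-rank matrix estimation: Universality with respect to the output channel. \textit{Allerton Conference on Communication, Control, and Computing}.

\bibitem{LBP24} Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

\bibitem{MP18} Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: Criteria for domination by a symmetric channel. \textit{IEEE Transactions on Information Theory}, 64, 5704--5725.

\bibitem{MW26} Mao, C. and Wee, T. L. H. (2026). Optimal detection of geometry in random graphs and kernel matrices at critical thresholds. arXiv:2610.15272.

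\bibitem{N96} Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \textit{Annals of Statistics}, 24, 2399--2430.

\bibitem{PWBM18} Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. \textit{Annals of Statistics}, 46, 2416--2451.

\bibitem{PW20} Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. \textit{Mathematical Statistics and Learning}, 2, 1--24.

\bibitem{TB11} Thomas, A. C. and Blitzstein, J. K. (2011). Valued ties tell fewer lies: Why not to dichotomize network edges with thresholds. arXiv:1101.0788.

\bibitem{T91} Torgersen, E. (1991). \textit{Comparison of Statistical Experiments}. Cambridge University Press.

\bibitem{V98} van der Vaart, A. W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.

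\bibitem{XJL20} Xu, M., Jog, V. and Loh, P.-L. (2020). Optimal rates for community estimation in the weighted stochastic block model. \textit{Annals of Statistics}, 48, 183--204.

\bibitem{YS22} Yuan, M. and Shang, Z. (2022). Information-theoretic limits for testing community structures in weighted networks. arXiv:2204.09097.

\end{thebibliography}
\end{document}
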